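\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\T}{^{\intercal}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\bf The Information Limit of Spectral Clustering in Rank-Deficient Block Models, and How Random Sampling Overcomes It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering replaces a network by a few eigenvectors, and randomized versions are usually judged by how little they lose against the exact eigenvectors. We determine what the eigenvectors themselves lose, in stochastic block models with logarithmic degrees and a positive link probability matrix of any rank. The best possible number of misclustered nodes is $n^{1-D^*+o(1)}$ for an explicit divergence $D^*$, and the threshold for exact recovery is $D^*=1$. The lower bound covers every procedure that sees the leading eigenvectors up to polynomially small noise. At full rank, $D^*$ equals the Chernoff--Hellinger divergence, which governs the whole network. For almost every rank-deficient model it is strictly smaller, and the ratio is unbounded. We then show that random sampling recovers the missing information. Sampling edges once at rate $p$ lowers the exponent to $pD^*$, but the leading eigenvectors of $\omega(\log n)$ independent samples at a suitable rate attain the information-theoretic limit of the full network. With $o(\log n/\log\log n)$ samples at the same precision, no improvement on $D^*$ is possible.
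\end{abstract}

\section{Introduction}

Large networks are commonly analyzed through a low-dimensional summary. Spectral clustering is the standard example. It computes the leading eigenvectors of the adjacency matrix, sets the network aside, and partitions the resulting point cloud. Its accuracy is therefore limited by the information that survives the first step.

Randomization makes that step cheaper. \citet{ZGC} analyzed random projection and random sampling under the stochastic block model (SBM) and obtained error bounds of the same order as for exact eigenvectors. They allowed the link probability matrix $B$ to have rank $K'$ smaller than the number $K$ of communities. They left open the entrywise behavior of the randomized eigenvectors, the disassortative rank-deficient case, and whether randomized spectral clustering can be made to reach the information-theoretic limit.

That limit is the Chernoff--Hellinger divergence $D$ of \citet{AS}. For two symmetric communities, the eigenvectors alone attain it \citep{AFWZ}. For general models, the standard optimal algorithms return to the network for a refinement step. We ask whether this step is necessary, and how randomization affects the answer.

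We make three contributions. First, we find the sharp error exponent $D^*$ of the spectral embedding at every rank, assortative or not (Theorem \ref{t1}). The lower bound is information-theoretic. Below the threshold, polynomially many pairs of nodes from different communities have embedded positions within $n^{-c}$ of each other.

Second, we characterize when the embedding loses nothing. For a pair of communities, this happens exactly when the entrywise logarithm of the ratio of their rows of $B$ lies in the column space of $B$. The condition always holds at full rank and almost never holds otherwise (Proposition \ref{p1}).

Third, we show that exact eigenvectors are not the best that a spectral method can use. The fluctuations of a node's position over repeated random samples contain the information that its exact position omits. We give a procedure that attains $D$ from these positions alone, and we determine the number of samples needed up to a factor $\log\log n$ (Theorems \ref{t2} and \ref{t3}).

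Section \ref{pre} introduces the model and the divergences, and Section \ref{alg} the algorithms. Section \ref{theo} states the main results. Section \ref{ext} treats Laplacians, random projection and arbitrary fixed rates. Sections \ref{rel} and \ref{con} discuss earlier work and open problems. All proofs are in the supplemental material.

\section{Preliminaries}\label{pre}

\subsection{Notation}

Throughout, $\rho=\log n$. The $i$th row of a matrix $M$, viewed as a column vector, is $M_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The sum of the entries of $\nu$ is $|\nu|$. The letters $c,C$ denote positive constants that may change from line to line. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Stochastic block model}

Fix $K\ge2$, a positive probability vector $\pi\in\mathbb R^K$, and a symmetric matrix $B$ with positive entries, distinct rows and rank $K'\le K$. The labels $g_1,\dots,g_n$ are independent with law $\pi$. Let $G_k=\{i:g_i=k\}$, let $n_k=|G_k|$, and let $\Theta$ be the membership matrix. Given the labels, the adjacency matrix $A$ is symmetric with zero diagonal and has independent entries
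\[
A_{ij}\sim{\rm Bernoulli}(P_{ij})\quad(i<j),\qquad P=\frac{\rho}{n}\Theta B\Theta\T .
\]
For an estimate $\hat g$, let $\err$ be the number of misclustered nodes, minimized over permutations of the community names. Exact recovery means that $\err=0$ w.h.p.

\subsection{Two divergences}

A node of community $a$ has about $\rho\mu_{ak}$ neighbors in $G_k$, where $\mu_{ak}=\pi_kB_{ak}$. The probability that its neighbor counts are instead $\rho\nu$, for $\nu\in\mathbb R_+^K$, is $n^{-I_a(\nu)+o(1)}$, where
\[
I_a(\nu)=\sum_k\Big(\nu_k\log\frac{\nu_k}{\mu_{ak}}-\nu_k+\mu_{ak}\Big).
\]
For $a\ne b$ define
\[
D_{ab}=\min_{\nu}\max\{I_a(\nu),I_b(\nu)\},\qquad
D^*_{ab}=\min_{B\nu=B\nu'}\max\{I_a(\nu),I_b(\nu')\},
\]
and put $D=\min_{a\ne b}D_{ab}$ and $D^*=\min_{a\ne b}D^*_{ab}$.

The quantity $D_{ab}$ is the Chernoff--Hellinger divergence. Exact recovery from $A$ is possible if $D>1$ and impossible if $D<1$ \citep{AS}. In the latter case the optimal number of errors is $n^{1-D+o(1)}$ \citep{YP}. The definition of $D^*$ reflects the fact that the eigenvectors see a profile $\nu$ only through $B\nu$.

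\begin{proposition}\label{p1}
(a) We have $0<D^*_{ab}\le D_{ab}$, with equality if and only if
\[
\big(\log(B_{ak}/B_{bk})\big)_{k\le K}\in\col(B).
\]
In particular, $D^*=D$ when $K'=K$.

(b) Let $K'<K$ and let $J$ be a $K'\times K'$ diagonal matrix of signs. For Lebesgue-almost every $X\in\mathbb R^{K\times K'}$ such that $B=XJX\T$ has positive entries, $D^*<D$ for every $\pi$.
\end{proposition}

\begin{example}\label{e1}
Take four equally likely communities $(x,y)\in\{\pm1\}^2$ with additive attribute effects,
\[
B_{(x,y),(x',y')}=\alpha(25+12xx'+12yy').
\]
The rank is $3$ and all expected degrees are equal. Here $D=5\alpha$ and $D^*=\alpha(\sqrt{74}-\sqrt{26})^2/4\approx3.068\,\alpha$.
\end{example}

\begin{example}\label{e2}
Let $K=2$, $B=(1,L)\T(1,L)$ and $\pi=(1-L^{-2},L^{-2})$, with $L>1$. Then $D\ge(\sqrt L-1)^2/2$ and $D^*\le1+\log L$. Thus $D/D^*$ is unbounded.
\end{example}

\section{Randomized spectral clustering}\label{alg}

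A \emph{run at rate $p$} applies the uniform sampling scheme of \citet{ZGC}. It keeps each edge of $A$ independently with probability $p$ and gives it weight $1/p$, producing a matrix $S$. Let $\Lambda$ be the diagonal matrix of the $K'$ eigenvalues of $S$ of largest modulus, and let $U$ hold orthonormal eigenvectors for them. The output is $(Z,\Lambda)$, where
\[
Z=Y+\sigma\Xi,\qquad Y=\sqrt n\,U\Lambda ,
\]
and $\Xi$ has independent standard Gaussian entries. The nodes are randomly permuted before the eigensolver is called, so the choice of basis does not depend on their names. Different runs are independent given $A$.

The case $p=1$, $\sigma=0$ is the ordinary spectral embedding. The parameter $\sigma$ models finite precision. A typical row of $Y$ has length of order $\rho$ and statistical error of order $\sqrt\rho$, and one incident edge moves it by order $1$.

\subsection{Clustering from one run}

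\noindent\textbf{Algorithm 1.} \emph{Input:} $K$ and one output $(Z,\Lambda)$.
\begin{enumerate}
\item Solve $k$-means on the rows of $Z$ with $K$ clusters, to within a constant factor. Let $\hat C\in\mathbb R^{K\times K'}$ hold the centers and $\hat\pi$ the cluster proportions.
\item Put $\hat B=\hat C\Lambda^{-1}\hat C\T/\rho$, and define $\hat I_a$ from $(\hat\pi,\hat B)$.
\item Assign node $i$ to a community $a$ that minimizes
\[
\min_{\nu\ge0}\Big\{\hat I_a(\nu)+\sqrt{\log\rho}\;\big\|\hat B\nu-\hat CZ_i/\rho^2\big\|\Big\}.
\]
\end{enumerate}

\subsection{Clustering from repeated runs}

To first order, the position of a node is the sum of the positions of its sampled neighbors. The mean of this sum reveals only $B\nu$, but its distribution over runs can reveal $\nu$. Put $h=\sqrt{(1-p)\rho}$. Let $\psi(t)=1-\cos t$ if $p=1-1/\rho$, and $\psi(t)=t^2/(2p)$ if $p<1$ is fixed.

\medskip
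\noindent\textbf{Algorithm 2.} \emph{Input:} $K,p,\sigma$ and outputs $(Z^s,\Lambda^s)$ for $s=0,\dots,m$.
\begin{enumerate}
\item Apply Steps 1 and 2 of Algorithm 1 to run $0$. Put $X=Z^0(\Lambda^0)^{-1}$ and $\hat x_k=(\Lambda^0)^{-1}\hat C_k$.
\item Align the other runs by setting $T^s=Z^s(\Lambda^s)^{-1}(Z^s)\T X/n$. Form $\hat\varphi_i(\theta)=m^{-1}\sum_{s=1}^m\exp(\mathrm i\,\theta\T T_i^s/h)$.
\item Let $\hat\nu(i)$ minimize, over $\nu\ge0$,
\[
\int_{\|\theta\|\le1}\Big(\log|\hat\varphi_i(\theta)|+\frac{\sigma^2\|\theta\|^2}{2h^2}+\sum_k\nu_k\psi(\theta\T\hat x_k)\Big)^2d\theta .
\]
\item Assign node $i$ to a community $a$ that minimizes $\hat I_a(\hat\nu(i))$.
\end{enumerate}

Neither algorithm uses $A$, the sampled edges, $B$ or $\pi$.

\section{Theoretical analysis}\label{theo}

A \emph{procedure} is any possibly randomized function of the outputs of the runs. It may know $(\pi,B)$ and has unlimited computing power. Throughout, $\varepsilon>0$ is arbitrary and fixed.

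\subsection{One run}

Call a rule \emph{algebraic} if $\hat g_i$ is a function of the signs, at $Y_i$, of a bounded number of polynomials of bounded degree. The polynomials and the function are common to all nodes, but they may depend on $A$ and $g$ in any way. This class contains $k$-means, spherical $k$-means and Gaussian mixture classifiers.

\begin{theorem}\label{t1}
Consider one run at a fixed rate $p\in(0,1]$.

(a) If $\sigma$ is bounded, Algorithm 1 has $\err\le n^{1-pD^*+\varepsilon}$ w.h.p. In particular, it achieves exact recovery when $pD^*>1$.

(b) If $pD^*<1$, there is $c>0$ such that, whenever $\sigma\ge n^{-c}$, every procedure has $\err\ge n^{1-pD^*-\varepsilon}$ w.h.p.

(c) If $pD^*<1$, the same lower bound holds for every algebraic rule, even with $\sigma=0$.
\end{theorem}

In Example \ref{e1} with $\alpha=1/4$, the network determines every label, while the best procedure based on its eigenvectors makes about $n^{0.23}$ errors. The theorem also gives the exact cost of sampling once. This cost is a constant factor in the bounds of \citet{ZGC}, and it is a factor $p$ in the exponent.

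Part (b) is the main difficulty. The usual linear approximation of $Y_i$ has an error of order $1$, far above $n^{-c}$, so the lower digits of $Y_i$ might in principle encode the label. We exclude this by showing that an edge at distance $t$ from $i$ moves $Y_i$ by a predictable vector of size about $\rho^{-t}$. Varying the numbers of such edges at a sequence of distances then steers $Y_i$ onto the position of a node from another community.

\subsection{Repeated runs}

\begin{theorem}\label{t2}
Let $D^*<1$. Consider $m$ runs at rates $p_1,\dots,p_m\in[p_0,1]$, where $p_0>0$ is fixed. If
\[
\sum_{s=1}^m\log\big(2+(1-p_s)\rho\big)=o(\rho)\qquad\text{and}\qquad m=o(\sigma^2\rho),
\]
then every procedure has $\err\ge n^{1-D^*-\varepsilon}$ w.h.p.
\end{theorem}

\begin{theorem}\label{t3}
Let $\sigma$ be bounded and $m/\log n\to\infty$. Suppose that either (i) $p=1-1/\log n$, or (ii) $p\in(0,1)$ is fixed and $B\circ B$ is nonsingular. Then Algorithm 2 has $\err\le n^{1-D+\varepsilon}$ w.h.p. In particular, it achieves exact recovery whenever $D>1$.
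\end{theorem}

Fix $\sigma>0$. By Theorem \ref{t2}, $o(\log n/\log\log n)$ runs cannot improve on $D^*$. At rate $1-1/\log n$ the two theorems match in order: the exponent is $D^*$ for $m=o(\log n)$ and $D$ for $m=\omega(\log n)$. Case (ii) covers Example \ref{e1} at every fixed rate, however small. Thus sampled eigenvectors at constant precision can be strictly more informative than exact eigenvectors at precision $n^{-c}$.

\section{Extensions}\label{ext}

\subsection{Regularized Laplacians}

For $\gamma\in[0,1)$, put $\Delta=(1-\gamma)I+\gamma\diag(S\mathbf1)/\rho$. A \emph{normalized run} uses the eigenpairs of $\Delta^{-1/2}S\Delta^{-1/2}$. For $\gamma>0$ this is, up to scale, the regularized Laplacian studied by \citet{QR}.

\begin{theorem}\label{t4}
If $B\pi$ is a constant vector, Theorem \ref{t2} holds for normalized runs with arbitrary parameters $\gamma_s\in[0,\gamma_0]$, where $\gamma_0<1$ is fixed.
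\end{theorem}

In Example \ref{e1}, therefore, no bounded collection of adjacency and regularized Laplacian embeddings improves on $D^*$ at a fixed $\sigma>0$.

\subsection{Random projection and arbitrary fixed rates}

\begin{proposition}\label{p2}
Theorems \ref{t1}--\ref{t3} remain true if each run uses the $K'$ eigenpairs of largest modulus of $\mathcal PS\mathcal P$. Here $\mathcal P$ projects onto the range of $S^{2q+1}\Omega$, the Gaussian matrix $\Omega$ has between $K'$ and $n$ columns, and $2q+1\ge11\log n/\log\log n$.
\end{proposition}

\begin{proposition}\label{p3}
For every $B$, every fixed $p,\zeta\in(0,1)$ and bounded $\sigma$, some procedure based on $\lceil n^\zeta\rceil$ runs at rate $p$ has $\err\le n^{1-D+\varepsilon}$ w.h.p.
\end{proposition}

\section{Related work and discussion}\label{rel}

The closest work concerns optimal clustering, rank deficiency and randomization.

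Optimal error exponents are attained with a refinement step by \citet{AS}, \citet{YP} and \citet{GMZZ}. Recent likelihood-based methods built on spectral estimates include \citet{LWY} and \citet{Zhou}. Without refinement, sharp thresholds for two communities are due to \citet{AFWZ}, \citet{DLS} and \citet{GJ}. Our entrywise lemma uses the leave-one-out method of \citet{AFWZ}. For censored models, \citet{DGMS1,DGMS2} showed that linear rules based on one matrix can be suboptimal, and that two matrices can repair this. The idea of matching log-likelihood weights by combinations of eigenvectors comes from that line of work, and we do not claim optimality at full rank as a new phenomenon. To our knowledge, the rank-deficient threshold and a lower bound against arbitrary post-processing are new.

Rank deficiency is known to cause inefficiency at the level of asymptotic variances, for estimating $B$ \citep{TCP} and latent positions \citep{XX}. Those results concern typical fluctuations. Exact recovery is decided by rare nodes, which Gaussian limits do not describe.

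Random projection was analyzed by \citet{HMT}, and entrywise by \citet{ZT}, who give much finer results on the number of iterations than Proposition \ref{p2} needs. Edge sampling was also studied by \citet{LLZ}. These works show that randomization approximates the exact computation, whereas Theorem \ref{t3} shows that it can improve on it. Step 3 of Algorithm 2 is a form of decompounding \citep{BG}.

\section{Conclusion}\label{con}

The leading eigenvectors of a block model have their own threshold for exact recovery. It is almost always worse than that of the network when $B$ is rank-deficient, and repeated random sampling closes the gap. This last result concerns information and not running time: if the network is still available, a likelihood refinement is cheaper than Algorithm 2.

Several questions remain. We do not treat the boundary $pD^*=1$, additional eigenvectors from the bulk of the spectrum, or arbitrary procedures at precision finer than $n^{-c}$. We also do not know the least number of runs that attains $D$ at a fixed rate when $B\circ B$ is singular.

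\newpage
\begin{center}{\large\bf Supplemental Material}\end{center}

\subsection*{Proof of Proposition \ref{p1} and the examples}

(a) Clearly $D^*_{ab}\le D_{ab}$. If $D^*_{ab}=0$, then $B\diag(\pi)(B_a-B_b)=0$, which forces $B_a=B_b$.

Let $w=\log(\mu_a/\mu_b)$ and $\nu_t=\mu_a^t\mu_b^{1-t}$, entrywise. The convex function $tI_a+(1-t)I_b$ is minimized at $\nu_t$, with value $|t\mu_a+(1-t)\mu_b-\nu_t|$. By continuity, some $t\in(0,1)$ has $I_a(\nu_t)=I_b(\nu_t)$. This is a saddle point, so the common value is $D_{ab}$ and equals the Chernoff--Hellinger divergence.

At this point $\nabla I_a=-(1-t)w$ and $\nabla I_b=tw$. Convexity gives
\[
tI_a(\nu)+(1-t)I_b(\nu')\ge D_{ab}+t(1-t)w\T(\nu'-\nu).
\]
If $w\in\col(B)$, the last term vanishes whenever $B\nu=B\nu'$, so $D^*_{ab}=D_{ab}$. Otherwise choose $z\in\ker B$ with $w\T z>0$. For small $r>0$, the pair $(\nu_t+rz,\nu_t-rz)$ is feasible and lowers both costs.

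(b) We may assume that the rows of $X$ are distinct and that any $K'$ of them are independent. Then $\col(B)=\col(X)$. If $K=2$, the vector $w$ is constant and nonzero, so it is not a multiple of $X$.

If $K\ge3$, take $k\notin\{a,b\}$ and fix the other rows. If $w=X\theta$, those rows determine $\theta$. The remaining equation is
\[
\log(X_a\T JX_k/X_b\T JX_k)=\theta\T X_k .
\]
Along a ray of values of $X_k$, the right side is linear and the left side is constant. That constant is nonzero for almost every ray. Such a ray has at most one solution, and Fubini's theorem finishes the proof.

In Example \ref{e1}, symmetry gives $t=1/2$. Hence $D_{ab}=5\alpha$ for communities that differ in one attribute, and $D_{ab}=9\alpha$ otherwise. In the second case $w\in\col(B)$. In the first case, say $x$ differs. The constraint $B\nu=B\nu'$ says that two $2\times2$ tables have equal margins. Merging over $y$ gives the means $(\alpha/4)(74,26)$ and $(\alpha/4)(26,74)$, so the log-sum inequality gives the stated value as a lower bound. To attain it, rescale $\mu_a$ within each value of $x$ to total $(\alpha/4)\sqrt{74\cdot26}$, and let $\nu'$ be the mirror image of this $\nu$.

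In Example \ref{e2}, take $t=1/2$ to bound $D$. To bound $D^*$, take $\nu=(0,\pi_1)$ and $\nu'=(L\pi_1,0)$. \QEDA

\subsection*{Four lemmas}

Except in Lemma \ref{swap}, we condition on labels with $|n_k-n\pi_k|\le n^{2/3}$, which holds w.h.p. Estimates are uniform in $p\in[p_0,1]$ and $\gamma\in[0,\gamma_0]$. For a sample $S$, let $N(i)\in\mathbb Z^K$ count the neighbors of $i$ in each community, and put $\nu(i)=N(i)/(p\rho)$.

\begin{lemma}\label{count}
(a) Uniformly over integer vectors $x\ge0$ with $|x|\le C\rho$,
\[
\PP(N(i)=x)=n^{-pI_{g_i}(x/p\rho)+o(1)}.
\]
Hence, for fixed $y$, w.h.p.\ at most $n^{1-py+\varepsilon}$ nodes have degree at most $C\rho$ and $I_{g_i}(\nu(i))\ge y$.

(b) Prescribe count vectors in $A$ and in any number of samples, with degree at most $C\rho$. If the expected number of nodes of $G_a$ with these counts is at least $n^c$, then w.h.p.\ their number is $1+o(1)$ times its expectation.
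\end{lemma}

\noindent\emph{Proof.} The coordinates of $N(i)$ are independent binomials with means $p\rho\mu_{g_ik}(1+O(n^{-1/3}))$. Stirling's formula gives the first claim. There are $n^{o(1)}$ possible vectors, so Markov's inequality gives the second.

For (b), let $\mathcal E_i$ be the event for node $i$. Given $A_{ij}=0$, the events $\mathcal E_i$ and $\mathcal E_j$ are independent. Therefore
\[
\PP(\mathcal E_i\cap\mathcal E_j)\le(1+o(1))\PP(\mathcal E_i)\PP(\mathcal E_j)+\PP(\mathcal E_i,A_{ij}=1).
\]
The last terms sum over $j$ to at most $C\rho\,\PP(\mathcal E_i)$. Apply Chebyshev's inequality. \QEDA

\medskip
For a possibly normalized run, put $V=\sqrt n\,\Delta^{-1/2}U$. Then $SV=\Delta V\Lambda$ and $Y=\Delta^{-1/2}SV$. Let $\Pi$ project onto $\col(\Theta)$, and write $\Pi V=\Theta\bar V$ and $F=V-\Theta\bar V$. We have the identity
\begin{equation}\label{lin}
(SV)_i=\rho\,\bar V\T\nu(i)+(SF)_i .
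\end{equation}

\begin{lemma}\label{entry}
There is a set of \emph{good} matrices $S$, of probability at least $1-n^{-20}$, on which (a)--(c) hold.

(a) Degrees are at most $C\rho$ and $\|S-P\|\le C\sqrt\rho$. The $K'$ leading eigenvalues have moduli in $[c\rho,C\rho]$, and the others are $O(\sqrt\rho)$. Moreover, $\|F\|_F^2\le Cn/\rho$.

(b) For every $i$, $\|V_i\|\le C$ and $\sum_jS_{ij}\|F_j\|\le C\rho/\log\rho$.

(c) If $\gamma=0$ or $B\pi$ is constant, then $\|\bar V\T z\|\le C\|z\|/\rho$ for all $z\in\ker B$.

(d) Let $\mathcal E$ prescribe the counts of $i$ as in Lemma \ref{count}(b). It may also prescribe the counts of one other node $j$, together with $A_{ij}=0$. Then $\EE[\|(SF)_i\|^2\mathbf1_{\rm good}\mid\mathcal E]\le C$.
\end{lemma}

\noindent\emph{Proof.} Put $E=S-P$. Call $S$ \emph{regular} if $\|E\|\le C\sqrt\rho$ and its row sums are at most $C\rho$. We use Theorem 5.2 of \citet{LR}: if edges are independent with probabilities at most $d/n$ and $d\ge c\log n$, then for each $r$ the adjacency matrix is within $C_r\sqrt d$ of its mean with probability $1-n^{-r}$. Together with Chernoff bounds for degrees and block sums, this shows that $S$ is regular and $\|\Pi E\Pi\|\le1$ with probability $1-n^{-30}$.

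\emph{Step 1: part (a).} For regular $S$ we have $cI\preceq\Delta\preceq CI$, and Weyl's inequality gives the eigenvalue bounds. Let $\bar\Delta$ be the diagonal matrix of community averages of $\Delta$. Since $(I-\Pi)S\mathbf1=(I-\Pi)E\mathbf1$, we have $\|\Delta-\bar\Delta\|_F\le C\sqrt{n/\rho}$. Now
\[
V=\Delta^{-1}PV\Lambda^{-1}+\Delta^{-1}EV\Lambda^{-1},
\]
and $PV\Lambda^{-1}$ is constant on communities with bounded rows. So $V$ is within $C\sqrt{n/\rho}$ of $\bar\Delta^{-1}PV\Lambda^{-1}$ in Frobenius norm. This proves (a) for every regular matrix.

\emph{Step 2: part (c).} Let $z\in\ker B$ be a unit vector and put $\tilde z_j=nz_{g_j}/n_{g_j}$. Then $P\tilde z=0$, so
\[
\tilde z\T\Delta V\Lambda=\tilde z\T\Pi E\Pi V+\tilde z\T EF=O(n).
\]
On the other hand,
\[
\tilde z\T\Delta V=n\sum_kz_k\bar\Delta_k\bar V_k\T+\tilde z\T(\Delta-\bar\Delta)F,
\]
where $\bar\Delta_k$ is the average on $G_k$. The last term is $O(n/\rho)$. Under either hypothesis, $\bar\Delta_k=1-\gamma+\gamma(B\pi)_k+O(1/\rho)$ is independent of $k$ up to $O(1/\rho)$. This gives (c).

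\emph{Step 3: leaving one node out.} Let $\mathbf s$ be column $i$ of $S$, so $\|\mathbf s\|\le C\sqrt\rho$. Let $S'$ be $S$ with row and column $i$ set to zero. It is regular with a larger constant, and primes will refer to it. Put $M=\max_j\|V_j\|\ge c$.

Let $v$ be a column of $V$ with eigenvalue $\lambda$, and let $v^\circ=v-v_ie_i$. Then
\[
(\lambda\Delta'-S')v^\circ=v_i\mathbf s-\lambda(\Delta-\Delta')v^\circ,
\]
and the right side has norm at most $CM\sqrt\rho$. By the spectral gap, the component of $\Delta'^{1/2}v^\circ$ orthogonal to $U'$ has norm at most $CM/\sqrt\rho$. Thus
\[
V-e_iV_i\T=V'H'+R',\qquad\|H'\|\le C,\quad\|R'\|_F\le CM/\sqrt\rho .
\]
By (a), $M\le C\sqrt{n/\rho}$, so $V'H'$ has least singular value at least $c\sqrt n$. Hence $\|H'^{-1}\|\le C$ and $\max_j\|V'_j\|\le CM$. Applying $I-\Pi$ and the Cauchy--Schwarz inequality gives
\begin{equation}\label{loo}
\sum_jS_{ij}\|(F-F'H')_j\|\le CM .
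\end{equation}

\emph{Step 4: part (b).} Condition on a regular $S'$ and put $M'=\max(1,\max_j\|F'_j\|)$. The sum $\sum_jS_{ij}\|F'_j\|$ has independent terms in $[0,M'/p_0]$ and mean at most $C\sqrt\rho$. It exceeds $t$ with probability at most $(C\sqrt\rho/t)^{p_0t/M'}$. For $t=C_1M'\rho/\log\rho$ with $C_1$ large, this is at most $n^{-30}$.

Call $S$ good if it is regular, $\|\Pi E\Pi\|\le1$, and none of these $n$ deviations occurs. For good $S$, \eqref{loo} gives $\sum_jS_{ij}\|F_j\|\le CM\rho/\log\rho$. Then \eqref{lin} gives $c\rho M\le C\rho+CM\rho/\log\rho$, so $M\le C$.

\emph{Step 5: part (d).} By \eqref{loo}, $\|(SF)_i\|\le C\|\mathbf s\T F'\|+C$ for good $S$. Given $\mathcal E$ and a regular $S'$, the neighbors of $i$ in each community form a uniform subset of size $O(\rho)$, with at most two nodes excluded. The rows of $F'$ sum to zero on each community. So $\mathbf s\T F'$ has mean $O(\rho\|F'\|_F/n)=o(1)$ and variance at most $C\rho\|F'\|_F^2/n\le C$. \QEDA

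\medskip
When $\gamma=0$, write $Q=UU\T$ and $Q^\perp=I-Q$. For good $S$, averaging $U\Lambda U\T-P$ and $(S-P)V$ over communities, and using $V\T V=nI$, gives
\begin{equation}\label{means}
\begin{gathered}
\bar V\Lambda\bar V\T=\rho B+O(\sqrt\rho),\qquad
\Lambda\bar V_k=\rho\bar V\T\mu_k+O(\sqrt\rho),\\
\bar V\T\diag(\pi)\bar V=I+o(1).
\end{gathered}
\end{equation}

\begin{lemma}\label{edge}
Let $\gamma=0$. Suppose that $S$ and $\tilde S$ are good and differ in one edge $e$, and put $R_e=Q^\perp\tilde V$.

(a) $R_e=\sum_{r\ge0}S^rQ^\perp(\tilde S-S)\tilde V\tilde\Lambda^{-r-1}$, and $\|R_e\|\le C/\rho$.

(b) For some orthogonal $H$, we have $\tilde\Lambda=H\T\Lambda H+O(1/n)$. Up to $O(1/n)$ in each row, $\tilde V=VH+R_e$ and $\tilde Y=YH+R_e\tilde\Lambda$.

(c) For fixed good $S$ and $x\in\mathbb R^n$, $\sum_e\|x\T R_e\|^2\le C\|x\|^2/\rho$. The sum is over the edges of $S$ whose deletion leaves a good matrix.
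\end{lemma}

\noindent\emph{Proof.} Project $\tilde V\tilde\Lambda-S\tilde V=(\tilde S-S)\tilde V$ by $Q^\perp$ and iterate. The right side has two nonzero rows, both bounded, and $\|SQ^\perp\|\le C\sqrt\rho$. This gives (a).

Put $H_0=V\T\tilde V/n$. Then $\tilde V=VH_0+R_e$ and $H_0\T H_0=I-R_e\T R_e/n$. So $H_0$ is within $C/(n\rho^2)$ of an orthogonal matrix. Also $H_0\tilde\Lambda-\Lambda H_0=V\T(\tilde S-S)\tilde V/n=O(1/n)$. This gives (b).

For (c), put $w_u=\sum_r(c\rho)^{-r-1}|(S^rQ^\perp x)_u|$. Then $\|w\|\le C\|x\|/\rho$, and $\|x\T R_e\|\le C(w_u+w_v)$ for $e=\{u,v\}$. Sum the squares and use the degree bound. \QEDA

\begin{lemma}\label{swap}
Let $x>0$ be fixed and let $\eta=o(\sigma^2\rho)$ be deterministic. Call a pair $\{i,j\}$ \emph{close} if $g_i\ne g_j$ and $\sum_s\|Y^s_i-Y^s_j\|^2\le\eta$. If w.h.p.\ there are $n^x$ disjoint close pairs, then every procedure has $\err\ge n^{x-o(1)}$ w.h.p.
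\end{lemma}

\noindent\emph{Proof.} Choose a maximum matching of close pairs uniformly at random. The joint law of the labels, embeddings, eigenvalues and matching is invariant under permutations of the nodes. It is therefore unchanged if an independent fair coin for each matched pair decides whether to exchange its two nodes. Make these exchanges before adding the noise, and condition on the configuration before the exchanges.

Each coin is now observed only through the rows of its own pair. This is a test between two Gaussian laws whose means are $o(\sigma\sqrt\rho)$ apart, so its Bayes error is $n^{-o(1)}$. Given the outputs, the coins remain independent. Let $\beta_e$ be the smaller posterior probability for pair $e$. The variables $\beta_e$ are independent, and their means are these Bayes errors.

Fix a permutation of the community names. The labels assigned to a pair are both correct for at most one value of its coin. So the number of errors stochastically dominates a sum of independent Bernoulli variables with parameters $\beta_e$. A Chernoff bound and a union bound over the $K!$ permutations finish the proof. \QEDA

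\subsection*{Proof of Theorem \ref{t1}(a)}

Assume that $S$ is good, $\max_i\|\Xi_i\|\le C\sqrt\rho$ and $\|\Xi\|_F^2\le Cn$. All three hold w.h.p. Put $\bar Y=\bar V\Lambda$. By \eqref{means}, its rows are at least $c\rho$ apart.

The true partition has $k$-means cost at most $\|Z-\Theta\bar Y\|_F^2=O(n\rho)$. So the fitted matrix is within $O(\sqrt{n\rho})$ of $\Theta\bar Y$ in Frobenius norm. Each $\bar Y_k$ therefore has its own center within $O(\sqrt\rho)$, and $O(n/\rho)$ nodes are misassigned. After renaming the communities, \eqref{lin}, \eqref{means} and Lemma \ref{entry}(b) give, uniformly in $i$,
\[
\hat\pi=\pi+o(1),\qquad\hat B=B+O(\rho^{-1/2}),\qquad\hat CZ_i/\rho^2=B\nu(i)+O(1/\log\rho).
\]

Suppose that $i\in G_a$ is assigned to $b\ne a$. Its score for $a$ is at most $I_a(\nu(i))+o(1)$, which is bounded. So some bounded $\nu'$ satisfies $I_b(\nu')\le I_a(\nu(i))+o(1)$ and $B\nu'=B\nu(i)+o(1)$. By compactness, $I_a(\nu(i))\ge D^*-o(1)$. Lemma \ref{count}(a) bounds the number of such nodes. \QEDA

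\subsection*{Proof of Theorem \ref{t1}(b)}

The matrix $pS$ is the adjacency matrix of the model $pB$, whose divergence is $pD^*$. We may therefore take $p=1$.

Let $a,b,\nu,\nu'$ attain $D^*$. The two costs are equal, since otherwise a small step toward $(\mu_a,\mu_a)$ or $(\mu_b,\mu_b)$ lowers the larger one. Fix a small $\tau>0$. Add the same small constant to all entries of $\nu$ and $\nu'$, so that they are positive and both costs are within $\tau$ of $D^*$.

Call a node \emph{critical} if it lies in $G_a$ with counts $\lfloor\rho\nu\rfloor$, or in $G_b$ with counts $\lfloor\rho\nu'\rfloor$. Put
\[
\ell=\lfloor\tau\rho/\log\rho\rfloor,\qquad\delta=n^{-\tau/3},\qquad n_*=n^{1-D^*}.
\]
Then $(C\rho)^\ell=n^{\tau+o(1)}$. Constants in $O(\tau)$ will not depend on $\tau$.

In Steps 1--4, fix $i\in G_a$ and $j\in G_b$, and condition on the event $\mathcal E$ that both are critical and $A_{ij}=0$. We prove that
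\begin{equation}\label{small}
\PP\big(\|Y_i-Y_j\|\le\delta\mid\mathcal E\big)\ge n^{-O(\tau)} .
\end{equation}

\emph{Step 1: a typical neighborhood.} By \eqref{lin} and \eqref{means}, good graphs satisfy $\|F_v\|\le C\|\nu(v)-\mu_{g_v}\|+o(1)$. Choose $\varepsilon_1>0$ so that $\|\nu(v)-\mu_{g_v}\|\le\varepsilon_1$ implies $\|F_v\|\le1/(8\sqrt K)$. Let $\mathcal T$ be the event that
\begin{itemize}
\item the graph is good;
\item the ball of radius $5\ell$ around $i$ is a tree that avoids $j$;
\item every $v\ne i$ within distance $\ell+1$ of $i$ has $\|\nu(v)-\mu_{g_v}\|\le\varepsilon_1$.
\end{itemize}

Since $\PP(\mathcal E)\ge n^{-2}$, the first condition fails with probability at most $n^{-18}$. Given $\mathcal E$, any $r=O(\ell)$ specified edges are present with probability at most $(C\rho/n)^r$. Counting paths and cycles shows that the second condition fails with probability at most $n^{O(\tau)-1}$. Given a path from $i$, its endpoint $v\ne j$ violates the third condition with probability at most $n^{-c}$, by a Chernoff bound for its other edges. Summing over paths gives $\PP(\mathcal T^c\mid\mathcal E)\le n^{-c_1}$ for all small $\tau$, with $c_1>0$ independent of $\tau$.

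\emph{Step 2: the effect of a distant edge.} Suppose that $S$ and $\tilde S=S+\{u,v\}$ both satisfy $\mathcal T$, and that $u$ is at distance $t\in[1,\ell]$ from $i$ in $S$. By the tree condition, the pairs $(i,v)$, $(j,u)$ and $(j,v)$ are at distance more than $3t$ in $S$. For $c\rho\le|\lambda|\le C\rho$, put
\[
\Phi_{xy}(\lambda)=\sum_{r\ge0}(S^rQ^\perp)_{xy}\lambda^{-r}.
\]
The terms with $r>3t$ total at most $(C/\rho)^{(3t+1)/2}=o(|\lambda|^{-t})$, uniformly in $t$. In the other terms we may drop $Q^\perp$, because $|(S^rQ)_{xy}|\le C(C\rho)^r/n$. Hence $\Phi_{iv}$, $\Phi_{ju}$ and $\Phi_{jv}$ are $o(|\lambda|^{-t})$.

In the tree, a walk from $i$ to $u$ of length $t+2r\le3t$ takes exactly $r$ steps away from $u$. There is one such walk for $r=0$, and at most $(3tC\rho)^r$ in general. Since $t=o(\rho)$, it follows that $\Phi_{iu}(\lambda)=(1+o(1))\lambda^{-t}$. Applying Lemma \ref{edge} column by column gives
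\begin{equation}\label{step}
\tilde\Lambda^t(\tilde Y_i-\tilde Y_j)=H\T\big[\Lambda^t(Y_i-Y_j)+\bar V_{g_v}+\xi\big],\qquad\|\xi\|\le\frac1{4\sqrt K}.
\end{equation}

\emph{Step 3: independent edge counts.} On pairs that avoid $i$ and $j$, write $A=A_0\cup A_1$ with $A_0$ and $A_1$ independent. Here $A_1$ has constant edge probability $\rho\min_{k,l}B_{kl}/(2n)$. Put the edges at $i$ and $j$ in $A_0$.

Let $\partial_t$ be the sphere of radius $t$ around $i$ in $A_0-j$. Chernoff bounds, applied one sphere at a time, show that w.h.p.\ $(c\rho)^t\le|\partial_t|\le(C\rho)^t$ for all $t\le\ell+1$. Assume these bounds. Let $\mathcal O$ be the set of nodes other than $j$ outside this ball of radius $\ell+1$.

We use the depths $t_1=1$, $t_{r+1}=\lceil3t_r/2\rceil$ that do not exceed $\ell$. There are $O(\log\rho)$ of them, their sum is $O(\ell)$, and the last is at least $\ell/2$. For each such $t$ and each $k$, order the pairs in $\partial_t\times(\mathcal O\cap G_k)$ uniformly at random. Generate $A_1$ on these pairs by taking the first $J_{tk}$, where $J_{tk}$ is binomial. Its mean $\bar J_{tk}$ lies between $(c\rho)^{t+1}$ and $(C\rho)^{t+1}$.

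Let $\mathcal H$ be generated by $A_0$, the orderings and the rest of $A_1$. Given $\mathcal H$, the $J_{tk}$ are independent and determine the graph. Consider the box
\[
|J_{tk}-\bar J_{tk}|\le\rho^{1/4}\bar J_{tk}^{1/2}\qquad\text{for all }t,k .
\]
By Stirling's formula, each integer point of the box has conditional probability at least
\[
\prod_{t,k}c\,\bar J_{tk}^{-1/2}e^{-C\sqrt\rho}\ge n^{-O(\tau)} .
\]
If some point violates $\mathcal T$, then $\PP(\mathcal T^c\mid\mathcal H)\ge n^{-O(\tau)}$. By Step 1 and Markov's inequality, w.h.p.\ \emph{every} point of the box satisfies $\mathcal T$, provided that $\tau$ is small.

By Chebyshev's inequality, the actual $J$ lies w.h.p.\ in the concentric box of half the width. By \eqref{lin} and Lemma \ref{entry}(c,d), it also has $\|Y_i-Y_j\|\le\rho^{1/8}$ w.h.p.

\emph{Step 4: steering.} Start from the actual $J$ and treat the depths in increasing order. At depth $t$, put $y=\Lambda^t(Y_i-Y_j)$. By \eqref{step}, changing $J_{tk}$ by $\pm1$ changes $y$ by $\pm\bar V_k$, up to a rotation and an error of at most $1/(4\sqrt K)+o(1)$. By \eqref{means}, some $k$ has $|y\T\bar V_k|\ge\|y\|/(2\sqrt K)$. So while $\|y\|\ge C$, some unit change lowers $\|y\|$ by at least $c$. We reach $\|y\|\le C$ in $O(\|y\|)$ moves.

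At depth $1$ this takes $O(\rho^{9/8})$ moves, and the box allows $c\rho^{5/4}$. At a depth $t'$ following $t$, it takes at most $C(C\rho)^{t'-t}\le C(C\rho)^{(t'+1)/3}$ moves, and the box allows $(c\rho)^{(t'+1)/2}$. So we never leave the box. At the end, $\|Y_i-Y_j\|\le C(c\rho)^{-\ell/2}\le\delta$.

Thus w.h.p.\ $\mathcal H$ is such that the box contains a point with $\|Y_i-Y_j\|\le\delta$. That point has conditional probability at least $n^{-O(\tau)}$, which proves \eqref{small}.

\emph{Step 5: many close pairs.} Remove the conditioning on $\mathcal E$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
\[
W=\sum\chi\big((Y_i-Y_j)/\delta\big),
\]
where the sum is over critical $i\in G_a$ and critical $j\in G_b$. By \eqref{small}, $\EE W\ge n_*^2n^{-O(\tau)}$. The Efron--Stein inequality gives
\[
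\Var W\le\EE\sum_{e\in A}\big(W(A)-W(A-e)\big)^2 .
\]
Since $W\le n^2$, the terms in which $A$ or $A-e$ is not good contribute $o(1)$.

Let $N_*$ be the number of nodes whose counts are within $1$ of being critical. The counts of three nodes are independent once their mutual edges are omitted. Hence Lemma \ref{count}(a) gives $\EE N_*^3\le n_*^3n^{O(\tau)}$. At most $C\rho N_*$ deletions alter the set of critical nodes, and each such alteration changes $W$ by at most $2N_*$.

It remains to control the motion of the points. Put $\Gamma_e=\tilde YH\T-Y$. By Lemma \ref{edge},
\[
\|\Gamma_e\|_F\le C,\qquad\sum_e\|x\T\Gamma_e\|^2\le C\rho\|x\|^2\quad\text{for all }x .
\]
With the critical set fixed, Taylor's formula bounds the change of $W$ by
\[
\Big|\sum_{i\ \rm critical}c_i\T(\Gamma_e)_i\Big|+CN_*\delta^{-2}\sum_{i\ \rm critical}\|(\Gamma_e)_i\|^2 .
\]
Here $c_i$ does not depend on $e$, and $\|c_i\|\le CN_*/\delta$. By the two bounds on $\Gamma_e$, the squares of these changes sum to at most $C\rho N_*^3\delta^{-4}$.

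Consequently $\Var W\le n_*^3n^{O(\tau)}$. For small $\tau$, we get $W\ge n_*^2n^{-O(\tau)}$ and $N_*\le n_*n^{O(\tau)}$ w.h.p. A maximal matching of the pairs that contribute to $W$ has size at least $W/(2N_*)\ge n_*n^{-O(\tau)}$. Take $\tau$ small in terms of $\varepsilon$, and apply Lemma \ref{swap} with $\eta=4\delta^2$ and $\sigma\ge\delta$. \QEDA

\subsection*{Proof of Theorem \ref{t1}(c)}

Again take $p=1$, and assume that $D^*+\varepsilon<1$. Choose positive $\nu,\nu'$ with $B\nu=B\nu'$ and a ball $\mathcal B\subset\col(B)$ centered at $0$. Choose them so that $I_a(\nu+x)$ and $I_b(\nu'+x)$ are below $D^*+\varepsilon/2$ for all $x\in\mathcal B$.

By \eqref{means}, the affine map $x\mapsto\bar V\T(\nu+x)$ from $\col(B)$ to $\mathbb R^{K'}$ has a uniformly Lipschitz inverse. Use it to give coordinates to the points $Y_i/\rho$. Fix $x\in\mathcal B$. By Lemmas \ref{count}(b) and \ref{entry}(b,c), w.h.p.\ each of $G_a$ and $G_b$ has at least $n^{1-D^*-\varepsilon}$ nodes within $o(1)$ of $x$.

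The polynomials of a given bounded degree with unit coefficient norm form a compact set. So there is $r>0$ such that every nonzero one has no zero on some ball of radius $2r$ inside $\mathcal B$. Apply this to the product of the nonzero polynomials of the rule. The rule is constant on the resulting ball. Applying the previous paragraph to a fixed finite $r$-net of $\mathcal B$ shows that this ball contains $n^{1-D^*-\varepsilon}$ nodes from each of the two communities. \QEDA

\subsection*{Proof of Theorems \ref{t2} and \ref{t4}}

Let $a,b,\nu,\nu'$ attain $D^*$, and define critical nodes in $A$ from these profiles. Call a critical node \emph{flat} if, in every run, each of its $K$ counts equals a fixed mode of its conditional binomial law. By Chebyshev's inequality, such a mode has probability at least $(2+(1-p_s)\rho)^{-C}$. By the first hypothesis and Lemma \ref{count}, each of $G_a$ and $G_b$ has w.h.p.\ at least $n^{1-D^*-o(1)}$ flat nodes.

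Choose $\eta$ with $m=o(\eta)$ and $\eta=o(\sigma^2\rho)$. All runs are good w.h.p. By Lemma \ref{entry}(d) and Markov's inequality, w.h.p.\ at least half of the flat nodes in each community satisfy $\sum_s\|(S^sF^s)_i\|^2\le\eta$.

A binomial mode is within $1$ of the mean. So for flat $i\in G_a$, \eqref{lin} gives
\[
Y_i^s=\frac{\rho\,(\bar V^s)\T\nu}{\sqrt{1-\gamma_s+\gamma_s|\nu|}}+O\big(1+\|(S^sF^s)_i\|\big).
\]
The same formula holds in $G_b$ with $\nu'$. If $B\pi$ is constant, then $B\nu=B\nu'$ implies $|\nu|=|\nu'|$. In both theorems, therefore, the denominators agree, and the numerators differ by $O(1)$ by Lemma \ref{entry}(c).

Any two of the selected nodes from different communities thus satisfy $\sum_s\|Y^s_i-Y^s_j\|^2\le C\eta$. Apply Lemma \ref{swap}. \QEDA

\subsection*{Proof of Theorem \ref{t3}}

Condition on $A$ and on run $0$. W.h.p.\ both $A$ and $S^0$ are good, the estimates in the proof of Theorem \ref{t1}(a) hold, and a new sample is good with conditional probability at least $1-n^{-10}$. In this proof, $\nu(i)$ is the profile of $i$ in $A$.

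Put $\bar X=\bar V^0$, with rows $x_k=\hat x_k+o(1)$. Then $X\T X/n=I+o(1)$, and for every good $S$,
\begin{equation}\label{ref}
\|X-\Theta\bar X\|_F+\|Q^\perp X\|_F\le C\sqrt{n/\rho}.
\end{equation}
For the second term, use $V^0=S^0V^0(\Lambda^0)^{-1}$ and $\|Q^\perp S^0\|\le\|Q^\perp S\|+\|S-S^0\|\le C\sqrt\rho$.

\emph{Step 1: alignment.} For a new good run, put $H_X=V\T X/n$. By \eqref{ref}, $H_X\T H_X=I+o(1)$. Since $T=(Y+\sigma\Xi)(H_X+\sigma\Lambda^{-1}\Xi\T X/n)$ and $YH_X=SQX$, we have
\begin{equation}\label{align}
T_i=\sum_jS_{ij}x_{g_j}+f(S)+\sigma H_X\T\Xi_i+o_{\PP}(1),
\end{equation}
where $f(S)=\big(S(QX-\Theta\bar X)\big)_i$. Moreover, $QX-\Theta\bar X=FH_X+\Pi(QX-\Theta\bar X)$. So \eqref{ref} gives
\begin{equation}\label{rows}
\|(QX-\Theta\bar X)_j\|\le C\|F_j\|+C/\sqrt\rho .
\end{equation}

\emph{Step 2: the remainder is nearly constant.} The Efron--Stein inequality over the sampling coins gives
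\[
\EE\|f-\EE f\|^2\le(1-p)\,\EE\sum_{e\in S}\|f(S)-f(S-e)\|^2 .
\]
We always have $\|f\|\le Cn$. So the terms in which $S$ or $\tilde S=S-e$ is not good contribute $o(1)$. For the other terms,
\[
(\tilde Q-Q)X=R_e\tilde H_X-V\,\frac{(\tilde Q^\perp V)\T(\tilde Q^\perp X)}{n}.
\]
By Lemma \ref{edge}(a) and \eqref{ref}, the last fraction is $O(\rho^{-3/2}n^{-1/2})$, and the whole matrix is $O(1/\rho)$.

Let $\mathbf s$ and $\tilde{\mathbf s}$ be column $i$ of $S$ and $\tilde S$. Then
\[
\big(f(\tilde S)-f(S)\big)\T=\mathbf s\T(\tilde Q-Q)X+(\tilde{\mathbf s}-\mathbf s)\T(\tilde QX-\Theta\bar X).
\]
We have $\|\mathbf s\|^2\le C\rho$ and $\|\mathbf s\T V\|\le C\rho$, and there are $O(n\rho)$ edges. By Lemma \ref{edge}(c), the squares of the first terms therefore sum to $O(1)$. The second term vanishes unless $e$ contains $i$. By \eqref{rows} and Lemma \ref{entry}(b), its squares sum to $O(\rho/\log\rho)$. Hence $\EE\|f-\EE f\|^2=o(h^2)$, uniformly in $i$.

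\emph{Step 3: characteristic functions.} The first term of \eqref{align} is a sum of independent scaled Bernoulli vectors. Multiplying their characteristic functions gives, uniformly in $i$ and $\|\theta\|\le1$,
\[
\big|\EE e^{\mathrm i\theta\T T_i/h}\big|=\exp\Big(-\frac{\sigma^2\|\theta\|^2}{2h^2}-\sum_k\nu_k(i)\psi(\theta\T x_k)\Big)+o(1).
\]
The right side is bounded away from zero.

After deterministic shifts, the vectors $T_i/h$ are uniformly tight. Apply Hoeffding's inequality to the fraction of runs outside a large ball, and to $\hat\varphi_i$ on a finite net. For each fixed tolerance, $\hat\varphi_i$ is then uniformly that close to its mean, except with probability $Ce^{-cm}=o(1/n)$. So w.h.p.\ the displayed approximation holds for all the $|\hat\varphi_i|$ simultaneously.

\emph{Step 4: identification.} We claim that the Gram matrix of the functions $\psi(\theta\T x_k)$ on the unit ball is uniformly positive definite. By compactness and \eqref{means}, it suffices to prove linear independence when $x_k\T Mx_l=B_{kl}$ for a symmetric matrix $M$.

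The entries of $B$ are positive and its rows are distinct. Hence $x_k\ne0$, and $x_k\ne\pm x_l$ for $k\ne l$. This gives independence in case (i). In case (ii), suppose that $\sum_kc_k(\theta\T x_k)^2\equiv0$. Taking $\theta=Mx_l$ for each $l$ gives $(B\circ B)c=0$, so $c=0$.

It follows that $\max_i\|\hat\nu(i)-\nu(i)\|=o(1)$ w.h.p. If $i\in G_a$ is assigned to $b\ne a$, then $I_b(\nu(i))\le I_a(\nu(i))+o(1)$, and so $I_a(\nu(i))\ge D-o(1)$. Apply Lemma \ref{count}(a) to $A$. \QEDA

\subsection*{Proof of Proposition \ref{p2}}

Let $S$ be good, and put $t=2q+1$ and $\Omega_1=U\T\Omega$. With probability $1-O(1/n)$, both $\Omega$ and the pseudoinverse $\Omega_1^+$ have norm at most $n$. Then $S^t\Omega\Omega_1^+\Lambda^{-t}$ differs from $U$ by at most $n^2(C/\rho)^{t/2}\le n^{-3}$. Thus $\|(I-\mathcal P)U\|\le n^{-3}$.

Consequently, $\mathcal PS\mathcal PU=U\Lambda+O(n^{-2})$ and $\|\mathcal PS\mathcal P-U\Lambda U\T\|\le C\sqrt\rho$. By the Davis--Kahan theorem, the computed embedding and eigenvalues are $YH+O(1/n)$ and $H\T\Lambda H+O(1/n)$ for an orthogonal $H$. The proofs above are unaffected by such rotations and errors. The symmetry needed in Lemma \ref{swap} holds because the rows of $\Omega$ are exchangeable. \QEDA

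\subsection*{Proof of Proposition \ref{p3}}

Keep the notation of the proof of Theorem \ref{t3}. By \eqref{align}, \eqref{rows} and Lemma \ref{entry}(b), together with Gaussian tail bounds, w.h.p.
\[
T_i^s=\sum_jS^s_{ij}x_{g_j}+o(\rho)\qquad\text{for all }i\text{ and }s .
\]
For $\|\theta\|\le r$, the variables $\exp(\theta\T\sum_jS^s_{ij}x_{g_j})$ lie in $[n^{-Cr},n^{Cr}]$. Take $r$ small relative to $\zeta$. Hoeffding's inequality and a finite net give, uniformly in $i$ and $\theta$,
\[
\frac1\rho\log\Big(\frac1m\sum_se^{\theta\T T_i^s}\Big)=\sum_k\nu_k(i)\log\big(1-p+pe^{\theta\T x_k/p}\big)+o(1).
\]

The functions on the right are analytic, and they are linearly independent in every limit considered in Step 4 above. Indeed, near $Mx_1$ there is a $\theta_0$ for which the numbers $\theta_0\T x_k$ are positive and distinct. Along $-t\theta_0$, the functions decay at distinct exponential rates as $t\to\infty$.

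Least squares over $\|\theta\|\le r$, with $\hat x_k$ in place of $x_k$, therefore recovers every $\nu(i)$ up to $o(1)$. Conclude as in Theorem \ref{t3}. \QEDA

\end{document}
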